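# FEATURE SELECTION FOR COMPOSITE HYPOTHESIS TESTING FROM AN UNSEGMENTED LOG: THE EXACT COST OF MISSING BOUNDARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the selection of $r$ relevant features out of $m$ when the training data form a single log: $L$ anomalies of exponential duration follow one another, each producing $n=o(m)$ samples on average, and nothing marks where one ends and the next begins.

How much more data is needed because the boundaries are missing? Let $f$ be the signal-to-noise parameter of Huang and Meyn, which is proportional to $n^2L$. For a uniform null and weak anomalies we find the sharp threshold
$$f^*=8\big(\sqrt{\log m}+\sqrt{\log\min(r,L)}\big)^2:$$

(i) Below $f^*$, the worst-case success probability of every algorithm tends to zero;

(ii) Above $f^*$, a polynomial-time algorithm is asymptotically consistent.

The missing boundaries cost a factor of exactly four when $r\le L$. For larger $r$ part or all of this loss can be recovered, but only by processing the features jointly.

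*Index Terms*— Feature selection, composite hypothesis testing, small sample, change points, sharp threshold

## 1. INTRODUCTION

An anomaly detector can often be improved by restricting it to the features that anomalies affect. Huang and Meyn [1] determined, up to constants, how much training data is needed to find these features. In their model the data are $L$ records of $n$ samples, each record drawn from a different abnormal distribution.

Their limit depends on $n$ and $L$ through $n^2L$, which is proportional to the number of pairs of samples that share a record. A feature can be too frequent in some anomalies and too rare in others, so its total count may look normal. What reveals it is an excess of repetitions within records.

The information therefore lies in the grouping of the samples, and a raw log does not come grouped. This paper asks what the grouping is worth. The answer has two parts:

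(i) Hardness result: Anomalies whose deviations change sign at every boundary force the threshold up to $f^*$;

(ii) Achievability result: Weighting each repetition by an exponential function of its time lag attains $f^*$ when $r\le L$. When $r>L$, it is attained by relearning the weights from the features already selected.

These are stated in Theorem 1 and compared with two benchmarks in Theorem 2.

### 1.1. Related work

The problem and its assumptions come from [1], where the boundaries are known. The use of coincidences and of random sign perturbations follows [1, 2].

Thresholds of the form $\sqrt{2\log m}+\sqrt{2\log r}$ are known for selecting function-valued components in Gaussian noise [3, 4]. We borrow from that theory the idea of matching a quadratic statistic to a least favorable prior. There it is optimal to test each component separately. Here the features share hidden boundaries, separate testing can be suboptimal, and $r$ is replaced by $\min(r,L)$.

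The high-dimensional change-point results [5, 6] concern detecting or locating changes rather than identifying the affected coordinates. Mean estimation under hidden Markov signs is solved up to logarithmic factors in [7]. Our relearning step resembles self-training and Clarkson's sampling method for linear programs [8].

## 2. MODEL AND DEFINITIONS

### 2.1. Anomalies

The normal distribution $\pi$ is uniform on the set of features $[m]=\{1,\dots,m\}$. An *instance* consists of a set $\mathcal S$ of $r$ relevant features and distributions $\mu^{(1)},\dots,\mu^{(L)}$. Each $\mu^{(l)}$ agrees with $\pi$ outside $\mathcal S$ and satisfies $\|\mu^{(l)}-\pi\|_1\ge\varepsilon$. Write
$$\mu^{(l)}(j)=\frac{1+\delta_{jl}}m,\qquad \lambda=\frac nm,\qquad \alpha=\frac{\varepsilon m}r,\qquad f=L\lambda^2\alpha^4 .$$
The limit found in [1] is $f\asymp\log m$.

### 2.2. The unsegmented log

The anomalies occupy consecutive time intervals, called *records*. Their lengths $X=(X_1,\dots,X_L)$ are i.i.d. exponential with mean one. Samples arrive as a Poisson process of rate $n$, and those in record $l$ are drawn from $\mu^{(l)}$. We observe $T=\sum_lX_l$ and the time-stamped samples, but not $X$.

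Put $\delta_j(t)=\delta_{jl}$ for $t$ in record $l$. Given $X$, the occurrence times of the features form independent Poisson processes $N_j$ with intensities $\lambda(1+\delta_j(t))$.

An algorithm $\psi$ maps the log to a subset of $[m]$. It may use randomness and the parameters $n,m,r,L,\varepsilon$. It is *asymptotically consistent* if $\mathsf P\{\psi=\mathcal S\}\to1$ uniformly over instances as $m\to\infty$. It is *separable* if it applies one common test to each $N_j$, as the algorithm of [1] does for uniform $\pi$. We write "w.h.p." for "with probability tending to one".

## 3. MAIN RESULTS

We use the assumptions of [1] in the regime of weak anomalies. Records are short:

**Assumption 1.** $n=o(m)$, $\;r,L\to\infty$, and $\limsup r/m<1$.

Likelihood ratios are bounded:

**Assumption 2.** $\mu^{(l)}(j)\le c_1/m$ for a constant $c_1>1$.

Every relevant feature deviates on average, possibly by little:

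**Assumption 3.** $\frac1L\sum_l|\delta_{jl}|\ge\alpha$ for all $j\in\mathcal S$, and $\alpha\to0$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $f^*=8\big(\sqrt{\log m}+\sqrt{\log\min(r,L)}\big)^2$.*

(i) *If $\liminf f/f^*>1$, there is an asymptotically consistent algorithm that runs in time polynomial in $m$, $L$ and the number of samples.*

(ii) *If $\limsup f/f^*<1$, then for every algorithm the infimum of $\mathsf P\{\psi=\mathcal S\}$ over instances tends to zero.*

**Theorem 2.** *Let $f^\circ=2(\sqrt{\log m}+\sqrt{\log r})^2$. Theorem 1 holds with $f^*$ replaced by*

(i) *$f^\circ$, if $X$ is revealed;*

(ii) *$4f^\circ$, if $X$ is hidden and only separable algorithms are allowed.*

Three remarks follow.

(i) If $r\le L$, then $f^*=4f^\circ$, so four times as many anomalies must be observed. Near the threshold $L\gg(m/n)^2$, so this case includes every $n\le\sqrt m$.

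(ii) If $r=m^{a+o(1)}$ and $L=m^{b+o(1)}$ with $b<a$, the cost factor is $4(1+\sqrt b)^2/(1+\sqrt a)^2<4$. When $r\asymp m$ and both $m/n$ and $1/\alpha$ are polylogarithmic, the boundaries cost nothing asymptotically. Separable algorithms still pay the factor four.

(iii) The achievability proof uses $\alpha\to0$ only to ensure $L\lambda^2/\log m\to\infty$. Hence the condition $f/\log m\to\infty$ of [1] suffices for an unsegmented log even when $\alpha$ is constant.

## 4. PROOF OF THE HARDNESS RESULT

We construct a prior under which some relevant feature looks too much like an irrelevant one, even given all the other features.

It suffices to treat subsequences along which $f/\log m$ and $\log\min(r,L)/\log m$ converge. Call the second limit $h$. By hypothesis we can fix an integer $B$ and a number $x\in[0,1)$, with $x<h$ or $x=0$, such that
$$\sigma^2:=\frac{B+1}{2B-1}\lim\frac f{4\log m}<(1+\sqrt x)^2. \tag{1}$$
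Choose $k\in\{\lceil m^x\rceil,\lceil m^x\rceil+1\}$ with $r-k$ even, and put $\kappa=\lambda\alpha^2$. Then
$$k=o(r),\qquad k\kappa^2\to0,\qquad L\kappa^2=f=O(\log m). \tag{2}$$

Fix a set $\mathcal C$ of $r-k$ features. Let $\mathcal H$ be a uniformly random $k$-subset of its complement, and set $\mathcal S=\mathcal C\cup\mathcal H$. Divide the records into *blocks* of $B$ consecutive records, the last block possibly shorter.

For $j\in\mathcal H$, let the signs $\xi_{jl}$ alternate within each block. The first sign is uniform, independently over blocks and features. Define
$$\delta_{jl}=\begin{cases}\alpha\xi_{jl},&j\in\mathcal H,\\[2pt] \pm2\alpha-\dfrac{\alpha}{r-k}\sum_{i\in\mathcal H}\xi_{il},&j\in\mathcal C,\end{cases}$$
where each sign $\pm$ is used on a fixed half of $\mathcal C$. Then $\sum_j\delta_{jl}=0$ and $\alpha\le|\delta_{jl}|\le3\alpha$ on $\mathcal S$, so these are valid instances for large $m$.

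We reveal the block endpoints to the algorithm. Densities are taken conditionally on these endpoints and on $\mathcal H$, relative to a Poisson process of rate $\lambda$. For $j\in\mathcal H$, let $\Lambda_j$ be the density of $N_j$. Let $\tilde\Lambda_j$ be its conditional density given all the other processes.

**Lemma 1.** *For every algorithm and every $a>0$,*
$$\mathsf P\{\psi=\mathcal S\}\le \mathsf P\Big\{\min_{j\in\mathcal H}\tilde\Lambda_j>a\Big\}+\frac{ak}{m-r+1}.$$

*Proof.* Let $P_{\mathcal H}$ be the law of the data given $\mathcal H$. Replacing $N_j$ by a fresh process of rate $\lambda$ gives a law $Q_{\mathcal H\setminus j}$ that depends only on the set $\mathcal H\setminus\{j\}$. We have $dP_{\mathcal H}=\tilde\Lambda_j\,dQ_{\mathcal H\setminus j}$. Therefore
$$\sum_{\mathcal H}P_{\mathcal H}\{\psi=\mathcal S,\ \min_j\tilde\Lambda_j\le a\}\le a\sum_{|\mathcal H'|=k-1}\ \sum_{j\notin\mathcal C\cup\mathcal H'}Q_{\mathcal H'}\{\psi=\mathcal C\cup\mathcal H'\cup\{j\}\}.$$
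Each inner sum is at most one, so the right side is at most $a\binom{m-r+k}{k-1}$. Divide by $\binom{m-r+k}k$. □

Given $\mathcal H$ the blocks are independent, so we study one block and one $j\in\mathcal H$. Let $D$ be the length of the block, a gamma variable of shape at most $B$. Let $\xi(t)$, $0\le t\le D$, be the sign path of $j$. Given $\xi$, the density of $N_j$ on the block is
$$\ell_\xi=e^{-\lambda\alpha\int\xi}\prod_{t\in N_j}(1+\alpha\xi(t)).$$

Let $\mathcal F$ be generated by $D$ and the other processes on the block. Let $\ell$, $\tilde\ell$ and $\ell^X$ be the averages of $\ell_\xi$ over the law of $\xi$ given $D$, given $\mathcal F$ and given $X$, respectively. Then $\Lambda_j=\prod\ell$ and $\tilde\Lambda_j=\prod\tilde\ell$, with products over blocks.

Write $\mathsf E_0$ for expectation when $N_j$ is replaced by a fresh process of rate $\lambda$. For fixed $D,\xi,\xi'$, the Poisson product formula gives
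$$\mathsf E_0[\ell_\xi\ell_{\xi'}]=e^{\kappa\langle\xi,\xi'\rangle},\qquad\langle\xi,\xi'\rangle=\textstyle\int_0^D\xi\xi'. \tag{3}$$

Let $N$ be the number of points of $N_j$ in the block, and put $M=N+\lambda D$. All three averages lie in $[e^{-2\alpha M},e^{2\alpha M}]$. They therefore equal $1+O(\sqrt\alpha)$ on the event $G=\{M\le\alpha^{-1/2}\}$. Off $G$ we have $N(N-1)+\lambda^2D^2\ge1$. Thus for fixed $q$ and large $m$,
$$\mathsf E_0[e^{q\alpha M};G^c]\le e^{-1/(2\sqrt\alpha)}\,\mathsf E_0\big[(N(N-1)+\lambda^2D^2)e^M\big]=O\big(\lambda^2e^{-1/(2\sqrt\alpha)}\big)=o(\kappa^2). \tag{4}$$

The next lemma shows that the other features are of little help in judging $j$.

**Lemma 2.** *For every $c>0$, w.h.p. $\max_{j\in\mathcal H}\tilde\Lambda_j/\Lambda_j\le m^c$.*

*Proof.* Let $\nu$ be the law of $\xi$ given $\mathcal F$ minus its law given $D$. It has total mass zero, and $\mathsf E[\xi(t)|D]=0$. By (3) and $|e^u-1-u|\le u^2e^{|u|}$,
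$$\mathsf E_0[(\tilde\ell-\ell)^2|\mathcal F]\le\kappa\int_0^D\mathsf E[\xi(t)|\mathcal F]^2dt+\kappa^2D^2e^{\kappa D}\|\nu\|_1^2. \tag{5}$$
We bound both terms using Pinsker's inequality and two standard facts. Mutual information is at most the mean divergence from any fixed reference law. The divergence between Poisson processes of intensities $a$ and $b$ is at most $\int(a-b)^2/b$.

For the second term, condition on $D$. Use the reference law with intensity $\lambda(1\pm2\alpha)$ on $\mathcal C$ and $\lambda$ elsewhere. The path $\xi$ determines the boundaries in the block. Given $\xi$, each other feature of $\mathcal H$ contributes divergence at most $\log\cosh(\kappa D)\le\kappa^2D^2/2$, by (3) and Jensen's inequality. By the chain rule and convexity, $\mathcal C$ contributes on average at most $2\kappa Dk/(r-k)\le2\kappa D$. Hence
$$\mathsf E[\|\nu\|_1^2\,|D]\le k\kappa^2D^2+4\kappa D. \tag{6}$$

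For the first term, condition also on the boundaries and on the signs of the other features. This can only increase the mean square of the conditional mean. Now $\xi(t)$ is a known sign times $\xi(0)$, and among the other processes only those in $\mathcal C$ depend on $\xi(0)$. Use the reference law obtained by deleting the term $i=j$ from their intensities. The divergence is at most $2\kappa D/(r-k)$, so
$$\mathsf E\big[\mathsf E[\xi(t)|\mathcal F]^2\,\big|D\big]\le4\kappa D/(r-k).$$
Substituting both bounds in (5) and using (2) gives $\mathsf E_0(\tilde\ell-\ell)^2=o(\kappa^2)$.

Fix $q>2/c$ and let $\phi(u)=u^{q+1}-1-(q+1)(u-1)$. On $G$ we have $\ell\,\phi(\tilde\ell/\ell)=O((\tilde\ell-\ell)^2)$. Together with (4), this gives
$$\mathsf E(\tilde\ell/\ell)^q=1+\mathsf E_0[\ell\,\phi(\tilde\ell/\ell)]=1+o(\kappa^2).$$
Multiplying over blocks gives $\mathsf E(\tilde\Lambda_j/\Lambda_j)^q=m^{o(1)}$. Markov's inequality and a union bound finish the proof. □

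**Lemma 3.** *There is $y<1-x$ such that w.h.p. $\min_{j\in\mathcal H}\Lambda_j\le m^y$.*

*Proof.* Fix $\theta\in\mathbb R$. Then $\log\mathsf E[\Lambda_j^\theta|X]$ is the sum over blocks of $u=\log\mathsf E_0[\ell^X\ell^\theta|X]$. Put
$$\chi=\mathsf E_0[(\ell-1)^2|X],\qquad\chi'=\mathsf E_0[(\ell^X-1)(\ell-1)|X].$$
By (3) and sign symmetry, both are averages of $\cosh(\kappa\langle\xi,\xi'\rangle)-1$. Their second moments are thus $O(\kappa^4)$. Averaging $\ell^X$ over the boundaries gives $\ell$, so $\mathsf E\chi'=\mathsf E\chi$.

Given $D$, the interior boundaries of a full block are $B-1$ independent uniform points. Hence $\mathsf E[\xi(s)\xi(t)|D]=(1-2|s-t|/D)^{B-1}$. The square of this function integrates to $D^2/(2B-1)$, and $\mathsf ED^2=B(B+1)$. So
$$\mathsf E\chi=\frac{\kappa^2}2\cdot\frac{B(B+1)}{2B-1}+O(\kappa^4).$$

Expand $\ell^X\ell^\theta$ to second order about $(1,1)$. The error on $G$ is $O(\sqrt\alpha\,(\ell-1)^2)$, and (4) covers $G^c$. Therefore
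$$e^u-1=\theta\chi'+\tfrac12\theta(\theta-1)\chi+\text{rem},\qquad\mathsf E|\text{rem}|=o(\kappa^2).$$
The same expansion holds for $u$. Indeed $|u|=O(\alpha\lambda D)$, so $u=(e^u-1)(1+O(\sqrt\alpha))$ when $\lambda D\le\alpha^{-1/2}$, and (4) covers the remaining event.

Sum over blocks, applying Chebyshev's inequality to $\chi,\chi'$ and Markov's inequality to the remainders. This gives
$$\frac{\log\mathsf E[\Lambda_j^\theta|X]}{\log m}\to\sigma^2\theta(\theta+1)\quad\text{in probability}. \tag{7}$$
Every subsequence has a further subsequence along which, almost surely, (7) holds for all rational $\theta$, and hence for all $\theta$ by convexity. We may argue along it.

If $\sigma^2<1-x$, take $y\in(\sigma^2,1-x)$ and apply Markov's inequality with small $\theta>0$.

Otherwise $\sigma>0$, and $|\sigma-\sqrt x|<1$ by (1). So we can choose $y$ with
$$\sigma^2-2\sigma\sqrt x<y<1-x\le\sigma^2.$$
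The limit in (7) is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [9, Thm. 2.3.6], $\log\Lambda_j/\log m$ obeys, given $X$, a large deviation principle with speed $\log m$ whose rate is the Legendre transform of that limit. In particular,
$$\mathsf P\{\Lambda_j<m^y|X\}\ge m^{-(\sigma^2-y)^2/(4\sigma^2)-o(1)}\gg1/k.$$
Given $X$, the $k$ variables $\Lambda_j$ are independent, and the claim follows. □

*Proof of the hardness results.* For Theorem 1, apply Lemmas 1–3 with $a=m^{y+c}$, where $y+c<1-x$.

For Theorem 2, redefine $h=\lim\log r/\log m$. The condition $k\kappa^2\to0$ may now fail, but it was used only to control the first term of (6).

If $X$ is revealed, take $B=1$, so that (1) can be met below $f^\circ$. Given $D$, the other features of $\mathcal H$ are then independent of $\xi$. Using their true law as the reference removes the first term of (6), and the proof goes through.

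For a separable algorithm, take $B$ large, so that (1) can be met below $4f^\circ$. Let $p$ be the probability that the test selects a process of rate $\lambda$, given $T$ and any shared randomness. On $\{p>m^{-1}\log m\}$, an irrelevant feature is selected w.h.p. On the complement, the expected number of selected $j\in\mathcal H$ with $\Lambda_j\le m^y$ is at most $km^{y-1}\log m\to0$. By Lemma 3, a relevant feature is then missed w.h.p. □

## 5. A FEATURE SELECTION ALGORITHM

Now let $h=\log\min(r,L)/\log m$, and define the thresholds
$$\tau=1+\gamma,\qquad\tau'=1+\sqrt h+4\gamma.$$
By hypothesis we can fix $\gamma\in(0,1/10)$ so that for large $m$,
$$(1-2\gamma)\sqrt{f/(8\log m)}\ge\tau'. \tag{8}$$
Two further constants, a large $w$ and a small $\beta$ with $1/\beta$ an integer, are fixed in Lemma 4. Put $J=(L\lambda^2/\log m)^{1/8}$. Since $J^4\alpha^2=\sqrt{f/\log m}$, we have $J\to\infty$.

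Choose an independent uniform cut point in each interval $[iw,(i+1)w)$. The cuts divide $[0,T]$ into *windows* $I$ of length at most $2w$. A *kernel* is a symmetric function $K$ on $[0,T]^2$ with $|K|\le2$ and $\iint K^2\le T$. The score of a feature is a centered, weighted count of its repetitions:
$$V_{j,I}=\sum_{s\ne t\in N_j\cap I}K(s,t)-2\lambda\sum_{s\in N_j\cap I}\int_IK(s,t)\,dt+\lambda^2\iint_{I^2}K,$$
$$g_j(K)=\frac1{2\lambda\sqrt{T\log m}}\sum_IV_{j,I}\,\mathbb I\{N_j(I)\le J\}.$$
The initial kernel is
$$K_0(s,t)=\sqrt2\,e^{-2|s-t|}.$$

**If $r\le L$**, the algorithm outputs $\{j:g_j(K_0)\ge\tau\}$.

**If $r>L$**, divide time into *cells* of length $\beta$. Let $\mathcal K$ be the convex set of kernels that are constant on each product of two cells and vanish when the cells are more than $1/\beta$ apart. Assign the features independently and uniformly to groups $A_1,\dots,A_R$, where $R=\lceil2/\gamma^2\rceil+2$. For $i=1,\dots,R$:

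1. Set $S_i=\{j\in A_i:\max(g_j(K_0),g_j(K_{i-1}))\ge\tau\}$.
2. Maximize $\min_{j\in S_i}g_j(K)$ over $\mathcal K$ to accuracy $\gamma/2$. Round the values of the solution toward zero to multiples of $m^{-2}$, and call the result $K_i$. If $S_i$ is empty, set $K_i=0$.

Retain only $S_R$. Repeat for the $R$ cyclic orders of the groups, and output the union of the retained sets. Since $g_j$ is linear in $K$, step 2 is a convex program in $O(T)$ variables and takes polynomial time.

The analysis uses a comparison kernel that knows the boundaries. Inside record $l$ choose an interval $O_l$ made of whole cells, of length $\min\{1/\beta,\ \beta(\lfloor X_l/\beta\rfloor-1)_+\}$. Let $K^*$ equal $1/\sqrt2$ on $\bigcup_lO_l\times O_l$ and zero elsewhere. Put
$$e_j=\frac1L\sum_l\delta_{jl}^2,\qquad\langle K\rangle_j=\sum_I\iint_{I^2}K(s,t)\delta_j(s)\delta_j(t)\,ds\,dt.$$
By Assumption 3, $e_j\ge\alpha^2$ for $j\in\mathcal S$.

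**Lemma 4.** *The constants $\beta,w$ can be chosen so that w.h.p. $|T-L|\le L^{2/3}$, $K^*\in\mathcal K$, and for all $j\in\mathcal S$,*
$$\langle K_0\rangle_j\ge(1-\gamma)Le_j/\sqrt2,\qquad\langle K^*\rangle_j\ge(1-\gamma)\sqrt2\,Le_j.$$

*Proof.* The mean $\mathsf E|O_1|^2$ is less than $2$ and tends to $2$ as $\beta\to0$. Chebyshev's inequality gives the first two claims.

Fix $j\in\mathcal S$ and put $\mathcal E=Le_j$. Then $\mathcal E\ge f/(\lambda\alpha)^2\gg\log m$. Consider a sum $\sum_la_lU_l$ with bounded coefficients satisfying $\sum_l|a_l|=O(\mathcal E)$. Suppose the $U_l$ are uniformly subexponential with a fixed range of dependence. Split the sum into independent subsequences and apply Bernstein's inequality. For fixed $c>0$, the sum is within $c\mathcal E$ of its mean except with probability $e^{-\Omega(\mathcal E)}=o(1/m)$.

This concentration bound gives, simultaneously for all $j\in\mathcal S$,
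$$\int\delta_j^2\le2\mathcal E,\qquad\iint K^*\delta_j\delta_j=\big(\mathsf E|O_1|^2/\sqrt2+o(1)\big)\mathcal E.$$

Next let $\Gamma_{ll'}$ be the integral of $e^{-2|s-t|}$ over the product of records $l$ and $l'$. Then $\Gamma_{ll}\le X_l$, and $\Gamma_{ll'}\le1/4$ for $l\ne l'$. Direct integration, using $\mathsf Ee^{-2X_l}=1/3$, gives
$$\mathsf E\Gamma_{ll'}=\tfrac13\mathbb I\{l=l'\}+\tfrac13\,3^{-|l-l'|}.$$
Since $\sum_{d\in\mathbb Z}3^{-|d|}e^{id\omega}\ge\frac12$ for every $\omega$, all eigenvalues of $\mathsf E\Gamma$ are at least $\frac12$.

For fixed $d$, the concentration bound applies to the terms of $\sum\Gamma_{ll'}\delta_{jl}\delta_{jl'}$ with $|l-l'|\le d$. The remaining terms total at most $\sum_l\delta_{jl}^2\sum_{|l'-l|>d}\Gamma_{ll'}$ in absolute value. Moreover,
$$\sum_{l'>l+d}\Gamma_{ll'}\le\tfrac14e^{-2(X_{l+1}+\dots+X_{l+d})},$$
and similarly for $l'<l-d$. The resulting majorant has mean at most $3^{-d}\mathcal E/2$, and it also concentrates. As $d$ is arbitrary,
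$$\iint K_0\delta_j\delta_j\ge(1/\sqrt2-o(1))\mathcal E.$$

It remains to account for the cuts. Both kernels are at most $C_\beta e^{-2|s-t|}$ for a constant $C_\beta$. So the pairs separated by a cut at $c$ contribute at most $C_\beta u(c)$ in absolute value, where
$$u(c)=\int e^{-2|t-c|}\delta_j(t)^2dt\le c_1^2.$$
Given $X$, the sum of $u$ over the cuts has independent terms and mean at most $w^{-1}\int\delta_j^2\le2\mathcal E/w$. It is at most $3\mathcal E/w$ except with probability $o(1/m)$. Choose $\beta$ small and then $w$ large. □

From now on we condition on durations and cuts satisfying Lemma 4. The features are then independent, as are the windows.

**Lemma 5.** *Let $z=\mathsf Eg_j(K)$ and $v=2\log m\,\mathsf{Var}\,g_j(K)$. Uniformly over features and kernels,*
$$z=\frac{\lambda\langle K\rangle_j}{2\sqrt{T\log m}}+o(1),\qquad v\le1+O(\sqrt{e_j})+o(1).$$
*Uniformly for bounded $u\ge0$,*
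$$\mathsf P\{\pm(g_j(K)-z)\ge u\}\le m^{-u^2/(v+o(1))}, \tag{9}$$
$$\mathsf P\{g_j(K)\le z-u\}\ge m^{-u^2/v-o(1)}\quad\text{if }v\ge\gamma^2. \tag{10}$$

*Proof.* Expanding $V_{j,I}$ in compensated Poisson integrals gives $\mathsf EV_{j,I}=\lambda^2\iint_{I^2}K\delta_j\delta_j$ and
$$\mathsf{Var}\,V_{j,I}=2\lambda^2\iint_{I^2}K^2(1+\delta_j(s))(1+\delta_j(t))+4\lambda^3\int_I\Big(\int_IK(s,t)\delta_j(t)\,dt\Big)^2(1+\delta_j(s))\,ds.$$
The last term is $O(\lambda^3)$. Also $\int|\delta_j|=O(T\sqrt{e_j})$, because we may include $\int\delta_j^2\le2Le_j$ in the conditioning event. This proves the two moment statements for the untruncated score.

The count $N=N_j(I)$ is Poisson with mean $O(\lambda)$, so $\mathsf E[N^4e^N;N\ge2]=O(\lambda^2)$. Since $|V_{j,I}|\le2(N+2w\lambda)^2$, truncation changes its mean and variance by $O(\lambda^2e^{-J})$. It therefore changes $z$ by $O(J^4e^{-J})$ and $v$ by $O(e^{-J})$.

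The centered summands of $g_j(K)$ are independent and bounded by $b=O(J^{-2}/\log m)$. Bernstein's inequality gives (9).

For (10) we use Kolmogorov's lower exponential bound [10, Thm. 5.2.2]. It states that a sum of independent centered variables bounded by $b$, with total variance $s^2$, exceeds $u$ with probability at least $\exp\{-(1+o(1))u^2/(2s^2)\}$, provided $u/s\to\infty$ and $ub/s^2\to0$. Here $s^2\asymp1/\log m$. Apply the bound to $z-g_j(K)$ at the level $\max\{u,(\log m)^{-1/4}\}$. □

Let $p_j(K)=\mathsf P\{g_j(K)<\tau'\}$. Part (iii) of the next lemma drives the relearning step. It shows that missing a feature is less likely than failing the higher threshold $\tau'$, by a factor of more than $m^h$.

**Lemma 6.** *For large $m$ and every kernel $K$:*

(i) *If $j\notin\mathcal S$, then $\mathsf P\{g_j(K)\ge\tau\}\le m^{-1-\gamma}$.*

(ii) *If $j\in\mathcal S$, then $\mathsf P\{g_j(K_0)<\tau\}\le m^{-h-2\gamma^2}$ and $\mathsf P\{g_j(K^*)<\tau'+\gamma\}\le m^{-1-\gamma}$.*

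(iii) *If $j\in\mathcal S$, then $\mathsf P\{\max(g_j(K_0),g_j(K))<\tau\}\le m^{-h-\gamma^2}p_j(K)+m^{-2}$.*

*Proof.* Part (i) follows from (9) with $z=o(1)$ and $v\le1+o(1)$.

Let $j\in\mathcal S$. Lemmas 4 and 5 and (8) give
$$\min\{\mathsf Eg_j(K_0),\tfrac12\mathsf Eg_j(K^*)\}\ge(1-2\gamma)J^4e_j/\sqrt8\ge\tau'. \tag{11}$$
If $e_j\ge J^{-2}$, both means diverge while $v=O(1)$. Both probabilities in (ii) are then at most $m^{-2}$, which also proves (iii). We may therefore assume $e_j<J^{-2}$, so that $v\le1+o(1)$ for every kernel. Now (ii) follows from (9) and (11).

For (iii), let $z$ and $v$ refer to $K$, and put $d=z-\tau'+\gamma$. Then $z-\tau=d+\sqrt h+2\gamma$. There are three cases.

- If $d\le0$, then $p_j(K)\ge1/2$ by (9), and (iii) follows from (ii).
- If $d>0$, and either $d\ge2$ or $v\le\gamma^2$, then (9) gives $\mathsf P\{g_j(K)<\tau\}\le m^{-2}$.
- Otherwise (10) gives $p_j(K)\ge m^{-d^2/v-o(1)}$, and (9) gives
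$$\mathsf P\{g_j(K)<\tau\}\le m^{-(d^2+h+4\gamma^2)/v+o(1)}\le m^{-h-\gamma^2}p_j(K).$$

This proves (iii). □

*Proof of the achievability results.* If $r\le L$, then $m^h=r$. Parts (i) and (ii) of Lemma 6 and a union bound give consistency.

Suppose $r>L$, so that $m^h=L<m$. As $R$ is constant, it suffices to show that $S_R=\mathcal S\cap A_R$ w.h.p.

Given the groups, $K_{i-1}$ is independent of the processes in $A_i$. By Lemma 6(i), w.h.p. every $S_i$ is contained in $\mathcal S$. By Lemma 6(ii), w.h.p. $g_j(K^*)\ge\tau'+\gamma$ for all $j\in\mathcal S$. Rounding changes each score by $O(Lm^{-2})=o(1)$. Hence w.h.p.
$$g_j(K_i)\ge\tau'\quad\text{for all }i\text{ and all }j\in S_i. \tag{12}$$

Let $W_i=|(\mathcal S\cap A_i)\setminus S_i|$ be the number of misses in round $i$. Define
$$F_i(K)=|\{j\in\mathcal S\cap A_i:g_j(K)<\tau'\}|,\qquad P(K)=\sum_{j\in\mathcal S}p_j(K).$$
By (12), $F_i(K_i)\le W_i$.

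For fixed $K$, the count $F_i(K)$ is a sum of independent indicators with mean $P(K)/R$. Thus $\mathsf Ee^{-F_i(K)}\le e^{-P(K)/(2R)}$. There are only $e^{O(L\log m)}$ rounded kernels. Markov's inequality and a union bound over them give, w.h.p. and for a constant $C$,
$$P(K_i)\le2R\,(W_i+CL\log m). \tag{13}$$

Now condition on the groups and on the processes in $A_1,\dots,A_i$. By Lemma 6(iii), the conditional mean of $W_{i+1}$ is at most
$$L^{-1}m^{-\gamma^2}P(K_i)+m^{-1}.$$
By Markov's inequality, w.h.p. $W_{i+1}$ is at most $\log m$ times this quantity. Substituting (13), we obtain
$$W_{i+1}\le m^{-\gamma^2/2}(W_i+1).$$
Since $W_1\le m$, it follows that $W_R\le m^{1-(R-1)\gamma^2/2}+2m^{-\gamma^2/2}<1$. So $W_R=0$, which proves Theorem 1(i).

For Theorem 2, set $h=\log r/\log m$. Above $4f^\circ$, condition (8) can be met, and the separable rule $\{j:g_j(K_0)\ge\tau\}$ is consistent as before.

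If $X$ is revealed, use $\{j:g_j(K^*)\ge\tau\}$. The first inequality in (11) gives $\mathsf Eg_j(K^*)\ge(1-2\gamma)\sqrt{f/(2\log m)}$. Above $f^\circ$ this exceeds $\tau'$ for small $\gamma$, and the same tail bounds and union bound apply. □

## 6. CONCLUSIONS AND DISCUSSIONS

We have determined the exact cost of missing boundaries in feature selection from weak anomalies, and attained the limit in polynomial time. The factor four is the ratio of $\mathsf EX_1^2=2$, which governs marked records, to $\int_{\mathbb R}e^{-4|u|}du=\frac12$, which governs hidden alternating signs. The term $\min(r,L)$ arises because a useful kernel has only $O(L)$ parameters, so it can be learned from about $L$ selected features.

Several cases are not settled here. We have not found the sharp constant for fixed $\alpha$, for non-uniform $\pi$, or for other laws of the record lengths. The hardness result also holds when time stamps are discarded, whereas our algorithm uses them.
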